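# What Is the Price of Not Knowing the Overlap of Two Unlabeled Networks?

Claude

*Autonomous unpublished manuscript*

***Abstract*— When two networks overlap only partially, aligning them involves two tasks: deciding which nodes are shared, and matching those nodes. We ask how much it would help if an oracle performed the first task.**

We answer this in the $G(n,p;t,s)$ model of Kazemi, Yartseva and Grossglauser, where two graphs are obtained from $G(n,p)$ by keeping nodes with probability $t$ and edges with probability $s$. For every $p=o(1)$, under mild bounds on $t$ and $s$, we determine the optimal probability of perfect matching up to an additive $o(1)$. For fixed $t$ and $s$, the answer changes at $s^*=0.7153\ldots$. If $s>s^*$, the threshold is the point where the intersection graph reaches minimum degree one, as it is with the oracle. If $s<s^*$, minimum degree two is required, and at some densities matching succeeds with high probability with the oracle and fails with high probability without it. When $t$ or $s$ vanishes, every positive integer occurs as the required degree. For fixed $t$ and $s$, the cost function proposed with the model attains the optimal probability once its weight is retuned.

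## I. Introduction

Network alignment infers a correspondence between the nodes of two graphs from their edges. It is used to de-anonymize social networks [14] and to compare protein interaction networks [17]. In both applications many nodes have no counterpart, and nothing marks these nodes in advance.

For graphs on a common node set, the limits of alignment are well understood. Pedarsani and Grossglauser [15] introduced the correlated Erdős–Rényi model. Cullina and Kiyavash [4], [5] showed that, for sparse graphs, the threshold for perfect matching is the point where the intersection graph loses its isolated nodes. Wu, Xu and Yu [18] found the leading constant at all densities.

Kazemi, Yartseva and Grossglauser [12] extended the model to partial overlap. They proved a sufficient condition by minimizing a cost function, and derived a necessary one by letting an oracle remove the unshared nodes and edges. At the precision of their bounds, ignorance of the overlap carried no penalty. Ameen and Hajek [1] later found the leading constant when a fixed fraction of the nodes is shared and degrees are logarithmic; it equals the constant with an oracle. Huang, Song and Yang [10] found the threshold up to constant factors for any known number of shared nodes. Related work treats the location of one graph inside another [16], the detection of an overlap [11], and databases with unmatched users [7].

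We ask whether the oracle is really worth nothing. The results above are too coarse to decide this, so we compute the optimal probability of success itself.

**Contributions.** Our results are as follows.

(a) We show that the optimal probability of perfect matching is $e^{-\mu}+o(1)$, for an explicit quantity $\mu$. The same quantity gives the least expected number of errors.

(b) We evaluate $\mu$. The outcome is a condition on the minimum degree of the intersection graph, which is strictly stronger than the oracle's condition in much of the parameter space.

(c) For fixed $t$ and $s$, we show that the cost function of [12] is asymptotically optimal, even inside the critical window.

Section II gives the model and the results, Section III proves the main theorem, and Section IV concludes. The appendices evaluate $\mu$ and analyze the cost function.

## II. Model and Conditions for Perfect Matching

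### A. Random Bigraph Model

In the $G(n,p;t,s)$ model [12], two graphs $G_1(V_1,E_1)$ and $G_2(V_2,E_2)$ are sampled independently from one $G(n,p)$ graph. Each keeps every node with probability $t$, and then every edge between its nodes with probability $s$. Nodes of $V_0=V_1\cap V_2$ are *shared*, and the other nodes of $V_1\cup V_2$ are *private*. Let $n_i=|V_i|$, and let $n_\emptyset$ count the nodes in neither graph. The *intersection graph* is $G_0=(V_0,E_1\cap E_2)$.

A *matching* is a set of couples $[u,v]\in V_1\times V_2$ that uses each node of each graph at most once. The true matching is $\pi_0=\{[u,u]:u\in V_0\}$, and all other couples are *wrong*. An edge $e\in E_1$ is *common* under $\pi$ if both its ends are matched and $\pi(e)\in E_2$.

An estimator $\hat\pi$ knows the parameters and sees the two graphs after independent uniform relabeling. We study

$$P_{\rm opt}=\max_{\hat\pi}\Pr[\hat\pi=\pi_0],\qquad D_{\rm opt}=\min_{\hat\pi}\mathrm E\,|\hat\pi\,\triangle\,\pi_0| .$$

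The parameters may depend on $n$. Throughout, for some fixed $\epsilon>0$,

$$p\to0,\qquad 0<s\le1-\epsilon,\qquad n^{-1/2+\epsilon}\le t\le1-\epsilon. \tag{1}$$

We write

$$m=nt^2,\quad M=nt(1-t),\quad \tau=M^2/m=n(1-t)^2,$$
$$q=ps,\quad \lambda=mps^2,\quad \Lambda=\log(1/p).$$

Thus $m$, $M$ and $\tau$ are the means of $n_0$, $n_1-n_0$ and $n_\emptyset$, and $\lambda$ is asymptotically the mean degree of $G_0$. By (1), $\log m\asymp\log n$ and $\tau\asymp n$.

### B. The Evidence for One Couple

*Definition 1:* Let $R\subseteq V_0\setminus\{u,v\}$. The *type* of $[u,v]$ against $R$ is $(k,x)$, where $k$ counts the nodes $w\in R$ with both $uw\in E_1$ and $vw\in E_2$, and $x$ counts those with exactly one of these edges.

For $|R|=r$, the type of a true couple has a multinomial law $P_r$, with $r$ trials and probabilities $ps^2$ and $2q(1-s)$. For a wrong couple the law is $Q_r$, with probabilities $q^2$ and $2q(1-q)$. The likelihood ratio $P_r/Q_r$ is

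$$L_r(k,x)=\ell_2^{\,k}\,\ell_1^{\,x}\,\ell_0^{\,r-k-x},\qquad \ell_2=\frac1p,\quad \ell_1=\frac{1-s}{1-q},\quad \ell_0=1+\frac{ps^2(1-p)}{(1-q)^2}. \tag{2}$$

We omit the subscript when $r=\lfloor m\rfloor$.

*Definition 2:* The *ambiguity* of the model is

$$\mu=\sum_{k,x}\min\{mP(k,x),\,M^2Q(k,x)\}=m\,\mathrm E_P\min\{1,\tau/L\}.$$

It is the least expected number of mistakes when $m$ true couples and $M^2$ wrong couples are classified by their types.

### C. Optimal Matchability

*Theorem 3:* Under (1),

$$P_{\rm opt}=e^{-\mu}+o(1).$$

If also $\lambda\Lambda\gg\log n$, then $D_{\rm opt}=(1+o(1))\mu+o(1)$.

The value of $\mu$ is governed by the function

$$h(s)=\frac{2(1-s)}{s}\log\frac1{1-s}=2-2\sum_{i\ge1}\frac{s^i}{i(i+1)},$$

which decreases from 2 to 0 on $(0,1)$. Let $s^*=0.7153\ldots$ solve $h(s^*)=1$.

*Corollary 4:* Fix $s,t\in(0,1)$. If $\lambda\to\infty$ and $\lambda\le(1+o(1))\log n$, then $\mu$ is asymptotic to the second column below. For fixed real $y$ and $\lambda$ as in the third column, $P_{\rm opt}$ converges to the fourth.

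| | $\mu$ | $\lambda$ | $\lim P_{\rm opt}$ |
|---|---|---|---|
| $s>s^*$ | $me^{-\lambda}$ | $\log m+y$ | $\exp(-e^{-y})$ |
| $s=s^*$ | $\frac12m\lambda e^{-\lambda}$ | $\log m+\log\log m+y$ | $\exp(-\frac12e^{-y})$ |
| $s<s^*$ | $m\lambda e^{-\lambda}$ | $\log m+\log\log m+y$ | $\exp(-e^{-y})$ |

*Corollary 5:* Assume (1) and $\lambda\sim\log m$, and put

$$\kappa=\frac{2\log(1/t)+h(s)\log m}{\log(1/p)}.$$

1) Suppose that $\kappa$ converges to a non-integer with integer part $j$. Then
$$P_{\rm opt}=\Pr[G_0\text{ has minimum degree at least }j+1]+o(1).$$
For $\lambda=\log m+j\log\log m+y$, this tends to $\exp(-e^{-y}/j!)$.

2) Suppose that $\kappa\to\infty$ and $\lambda=\log m+a\kappa\log\Lambda$, with $a$ fixed. Then $P_{\rm opt}\to0$ if $a<1$, and $P_{\rm opt}\to1$ if $a>1$.

For example, if $s$ is fixed and $m=n^\gamma$, then $\kappa\to h(s)+1/\gamma-1$. If $t$ is fixed and $p=n^{-\gamma}$ with $0<\gamma<1$, then $\kappa\to2/\gamma$.

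We now compare with an oracle that marks $V_0$ in both graphs. Given the oracle, perfect matching succeeds with high probability (w.h.p.) whenever $\lambda-\log m\to\infty$ and $p=O(\log^{-3}n)$ [5]. Hence, for fixed $t$ and $s\le s^*$, at $\lambda=\log m+\frac12\log\log m$ the oracle raises the success probability from $o(1)$ to $1-o(1)$. It follows that at this density even the two copies of $V_0$ cannot be identified.

The constant $s^*$ has a simple origin. The true couple of a leaf of $G_0$ has one common neighbor, as do a great many wrong couples. What sets it apart is that its degree in each graph is only about $1-s$ times the average. For each leaf, about $e^{(h(s)-1)\lambda}$ couples of private nodes show both features. So the leaves stand out when $h(s)<1$ and are hidden when $h(s)>1$.

Our last result concerns the cost $\Delta_\pi=\Phi_\pi+\alpha\Psi_\pi$ of [12]. Here $\Phi_\pi$ counts the edges of either graph that $\pi$ matches to a non-edge, and $\Psi_\pi$ counts those with an unmatched end.

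*Theorem 6:* Fix $s,t\in(0,1)$ and let $\lambda=O(\log n)$. Put

$$b=\log\frac1{1-s}+(\log n)^{-3/4},\qquad \alpha=\frac{\Lambda}{\Lambda+2b}.$$

Then $\pi_0$ is the unique minimizer of $\Delta_\pi$ with probability $P_{\rm opt}-o(1)$.

The remaining range $\lambda\gg\log n$ is covered by [12]. In the critical window our weight satisfies $1-\alpha\asymp1/\log n$. A weight bounded below 1, such as the one in [12], cannot work there: $G_0$ has nodes of bounded degree with order $\log n$ mismatched edges, and unmatching one of them lowers the cost.

## III. Proof of Theorem 3

We begin with an outline. If a genie reveals the rest of the matching, deciding on one couple is a test of $P$ against $Q$. This gives the lower bounds. To do without the genie, we first recover a core of $G_0$ with no errors, and then test all remaining couples against it. Deleting a node outside the core does not change the core, so these tests can be analyzed as if the core were independent of the couple being tested. Finally, the number of errors is approximately Poisson.

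Core alignment is due to Cullina, Kiyavash, Mittal and Poor [6], and was applied to partial overlap in [1]. Reducing exact recovery to a test on one node is familiar from community detection [9], [13]. Likelihood-ratio tests for couples go back to record linkage [8].

We condition on $V_1$ and $V_2$. We assume that $n_0$, $n_1-n_0$, $n_2-n_0$ and $n_\emptyset$ are within a factor $1\pm m^{-1/3}$ of their means, which fails with probability $O(n^{-3})$. There are at most $n^2$ couples, so events of this probability change the expected counts below by $o(1)$. All estimates are uniform over such node sets.

We first record a bound from isolated nodes. By (2), $L(0,x)\le e^{(1+o(1))\lambda}$. Hence, for fixed $c>0$,

$$\lambda\le(1-c)\log m\quad\Longrightarrow\quad \mu\ge mP(k=0)\ge me^{-(1+o(1))\lambda}. \tag{3}$$

In Sections III-A to III-D we assume $\lambda\Lambda\gg\log n$. This is automatic when $\lambda\ge\frac12\log m$. It forces $\lambda\to\infty$, because $p\ge\lambda/n$.

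### A. An Error-Free Core

Let $K=\lceil\lambda\sqrt p+200(\log n)/\Lambda\rceil$. For large $n$,

$$2\le K=o(\lambda),\qquad (131\lambda p/K)^{K}\le n^{-60}. \tag{4}$$

Since $mq^2=\lambda p$, Lemma 13 gives, for $r\sim m$,

$$P_r(k<K)\le e^{-(1-o(1))\lambda},\qquad Q_r(k\ge K)\le n^{-60}. \tag{5}$$

In particular,

$$\mu\le me^{-(1-o(1))\lambda}+n^{-58}. \tag{6}$$

*Lemma 7:* Let $K$ be any integer satisfying (4). With probability $1-O(n^{-3})$, every matching with at most $2m$ couples, $f\ge1$ of them wrong, has fewer than $Kf/2$ common edges incident with its wrong couples.

*Proof:* Fix the $f$ wrong couples and add all true couples compatible with them. At most $4mf$ matched pairs $e$ touch a wrong couple, and at most $f/2$ of these satisfy $\pi(e)=e$. Each other pair is a common edge with probability $q^2$, and this event depends only on the pairs $e$ and $\pi(e)$.

As in [12], the dependencies form chains and cycles. So the pairs split into three classes, each consisting of independent events. If there are $Kf/2$ common edges, some class contains at least $Kf/12$ of them. By Lemma 13, this has probability at most

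$$3(48e\lambda p/K)^{Kf/12}\le3n^{-5f}.$$

There are at most $n^{2f}$ choices of the wrong couples, and we sum over $f$. ∎

The *first stage* of our estimator returns a largest matching, among those with at most $2m$ couples, in which every couple is incident with at least $K$ common edges. On the event of Lemma 7, such a matching has no wrong couple. It is therefore the identity on the *$K$-core* $R$ of $G_0$, the largest set that induces minimum degree at least $K$.

Suppose that $\lambda>3\log m$. By (5), the first stage returns $\pi_0$ except with probability at most $m^{-2+o(1)}$, and it never makes more than $4m$ errors. Also $\mu\to0$ by (6), so the theorem holds. From now on, $\lambda\le3\log m$.

Call $r$ *admissible* if $|r-m|\le3m/\lambda^2$. Then $|r-m|ps^2\to0$. Both $n_0$ and $n_0-1$ are admissible. For a set $U$ of at most two nodes, let $R_U$ be the $K$-core of $G_0-U$.

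*Lemma 8:* The set $R_U$ is contained in $R$ and is independent of the edges at $U$. If $U\cap R=\emptyset$, then $R_U=R$, and each shared node of $U$ has fewer than $K$ $G_0$-neighbors in $R_U$. With probability $1-O(n^{-3})$, all sizes $|R_U|$ are admissible.

*Proof:* The first two statements follow from the definition of the core.

The core is obtained by repeatedly deleting a node of degree less than $K$. If $d=\lceil m/\lambda^2\rceil$ nodes get deleted, the first $d$ of them are incident with fewer than $Kd$ edges. The number of edges leaving a fixed $d$-set is binomial with mean $(1+o(1))d\lambda$. So the probability that such a set exists is at most $(3\lambda^2)^de^{-d\lambda/3}\le e^{-m/(4\lambda)}$. A union bound over $U$ completes the proof. ∎

### B. Estimates for One Couple

*Lemma 9:* Uniformly over admissible $r$, both

$$\mu_r=\sum_{k,x}\min\{mP_r(k,x),M^2Q_r(k,x)\}\quad\text{and}\quad mP_r(L\le\tau)+M^2Q_r(L>\tau)$$

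equal $(1+o(1))\mu$.

*Proof:* The likelihood ratio of the $2r$ edge indicators depends only on the type. Hence $\mu_r$ is also the sum of the corresponding minima over all edge configurations.

Adding a coordinate cannot increase this sum. On the other hand, $\min\{aa',bb'\}\ge\min\{a,b\}\min\{a',b'\}$ for nonnegative numbers, and $P_1$ and $Q_1$ are at total variation distance at most $2ps^2$. Therefore

$$(1-2ps^2)\mu_r\le\mu_{r+1}\le\mu_r,$$

which proves the first claim. By (2), $L_r=(1+o(1))L$ uniformly in the type. So the rule $L\le\tau$ selects, for each type, a term within a factor $1+o(1)$ of the minimum. ∎

We will also need two comparisons, valid for $r\le r'$:

$$P_{r'}(L\le\tau)\ge(1-ps^2)^{r'-r}P_r(L\le\tau), \tag{7}$$

$$Q_{r'}(k,x)\ge(1-q)^{2(r'-r)}Q_r(k,x). \tag{8}$$

For (7), require that the extra nodes add nothing to $k$, and note that $L$ decreases in $x$. For (8), require that they add no edge at all.

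*Lemma 10:* Consider a wrong couple $[u,v]$ and a fixed set of admissible size $r$ against which its type is taken. Let $d$ count the $G_1$-neighbors of $u$ in that set, and put $\beta=\Pr[\mathrm{Bin}(d,s)<K\mid d]$. Given these neighbors, the probability that $k<K$ and $L>\tau/2$ is at most $3\beta/\tau$. Moreover,

$$m\,\mathrm E\beta^2\le\eta:=me^{-(1+\epsilon/2)\lambda},\qquad \eta=o(\mu)+o(1).$$

*Proof:* The $G_1$-edges of $u$ have the same law for true and wrong couples. So the conditional likelihood ratio is still $L_r$, which exceeds $\tau/3$ on the event in question. For a true couple, $k$ is conditionally $\mathrm{Bin}(d,s)$. A change of measure gives the first claim.

Let $z=K/\lambda$. Then $\beta\le z^{-K}(1-s+sz)^d$, where $z\to0$ and $z^{-K}=e^{o(\lambda)}$. Since $d\sim\mathrm{Bin}(r,q)$,

$$\mathrm E\beta^2\le e^{o(\lambda)}\exp\big(-rq\,[1-(1-s+sz)^2]\big)=e^{-(2-s-o(1))\lambda}.$$

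As $s\le1-\epsilon$, this is at most $\eta/m$. If $\lambda\le(1-\epsilon/4)\log m$, then $\eta=o(\mu)$ by (3). Otherwise $\eta=o(1)$. ∎

### C. The Posterior

Let $\mathcal B_0$ be the set of types with $L_{n_0-1}\le n_\emptyset$.

*Lemma 11:*

1) If the type of $[u,u]$ against $V_0\setminus\{u\}$ lies in $\mathcal B_0$, removing this couple from $\pi_0$ does not decrease the posterior probability. This holds for every $\lambda$.
2) If a couple of private nodes has type outside $\mathcal B_0$ against $V_0$, adding it to $\pi_0$ strictly increases the posterior probability.

*Proof:* Given only $n_1$ and $n_2$, the size of the true matching is hypergeometric, and matchings of equal size are equally likely. Thus the prior of a matching of size $j$ is proportional to

$$\binom{n_1}{j}\binom{n-n_1}{n_2-j}\Big/\left[\binom{n_1}{j}\binom{n_2}{j}j!\right]\ \propto\ \frac1{(n-n_1-n_2+j)!}.$$

Its likelihood is proportional to the product, over matched pairs, of $\ell_0$, $\ell_1$ or $\ell_2$, according to how many of the two edges are present.

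So the removal multiplies the posterior by $n_\emptyset/L_{n_0-1}$, and the addition multiplies it by $\ell_0L_{n_0-1}/(n_\emptyset+1)$. Finally, $\ell_0-1\sim\lambda/m\gg1/n_\emptyset$. ∎

To bound $D_{\rm opt}$ from below, let a genie reveal $\pi_0\setminus\{[u,v]\}$ before we decide on $[u,v]$. The best decision compares the posteriors with and without the couple, and we may reject on ties. This decision is wrong in both situations of Lemma 11. By (8) and Lemma 9,

$$D_{\rm opt}\ge(1-o(1))\,\mathrm E\big[mP_{n_0-1}(\mathcal B_0)+M^2Q_{n_0}(\mathcal B_0^c)\big]-o(1)\ge(1-o(1))\mu-o(1).$$

### D. Completing the Core

The *second stage* considers every couple of nodes outside $R$. It accepts the couple if its type against $R$ has $k<K$ and $L>\tau$. It then adds each accepted couple that conflicts with no other accepted couple.

Let $N_1$ count the true couples outside $R$ that are not accepted. Let $N_2$ count the accepted couples of two private nodes, and $N_3$ the other accepted wrong couples. A couple counted by $N_3$ conflicts with at most two true couples, and one counted by $N_2$ with none. So the number of errors is at most $N_1+N_2+3N_3$.

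By Lemma 8, a shared node $u$ contributes to $N_1$ only if its type against $R_{\{u\}}$ has $L\le\tau$. This has probability $\mathrm E\,P_{|R_{\{u\}}|}(L\le\tau)$. The edges of private nodes are independent of $R$. Using (7) with $|R_{\{u\}}|\le|R|$, and then Lemma 9, we obtain

$$\mathrm E[N_1+N_2]\le(1+o(1))\,\mathrm E\big[mP_{|R|}(L\le\tau)+M^2Q_{|R|}(L>\tau)\big]+o(1)=(1+o(1))\mu+o(1).$$

Now let $[u,v]$ be a wrong couple with $u$ shared; the case of $v$ shared is symmetric. Condition on $R_{\{u,v\}}$ and on the $G_1$-edges from $u$ to it. For $[u,v]$ to contribute to $N_3$, two events must occur:

- The node $u$ has fewer than $K$ $G_0$-neighbors in $R_{\{u,v\}}$. This depends on the $G_2$-edges of $u$ and has probability $\beta$.
- The type of $[u,v]$ against $R_{\{u,v\}}$ has $k<K$ and $L>\tau$. This depends on the $G_2$-edges of $v$ and has probability at most $3\beta/\tau$.

The two events are conditionally independent, and there are $O(mn)$ such couples. By Lemma 10,

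$$\mathrm EN_3=O(\eta)+o(1). \tag{9}$$

This proves the statement about $D_{\rm opt}$.

### E. The Probability of No Error

By passing to subsequences, we may assume that $\lambda/\log m$ converges.

If the limit exceeds 1, then $\mu\to0$ by (6). Hence $D_{\rm opt}\to0$ and $P_{\rm opt}\to1$.

The value $P_{\rm opt}$ is attained by the maximum a posteriori (MAP) estimator, with ties broken in favor of fewer couples. If the limit is below 1, then $\mu\to\infty$ by (3). Also $G_0$ has an isolated node w.h.p. [3], and the type of such a node lies in $\mathcal B_0$. By the first part of Lemma 11, $P_{\rm opt}\to0$.

It remains to treat $\lambda\sim\log m$. Here $\eta\to0$, and

$$q=\sqrt{p\lambda/m}\le m^{-1/2+o(1)},\qquad P_r(k<K)\le m^{-1+o(1)}\quad(r\sim m). \tag{10}$$

*Lemma 12:* Let $\lambda\sim\log m$, let $K$ satisfy (4), and let $\mathcal A$ and $\mathcal B$ be sets of types with $k<K$, where $L>\tau/2$ on $\mathcal A$.

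1) Let $X$ count the true couples $[u,u]$ whose type against $V_0\setminus\{u\}$ lies in $\mathcal B$. Then $\Pr[X=0]=\exp(-mP_{n_0-1}(\mathcal B))+o(1)$.
2) Let $Y$ count the couples of private nodes whose type against a fixed set of admissible size $r$ lies in $\mathcal A$. Then $\Pr[Y=0]=\exp(-M^2Q_r(\mathcal A))+o(1)$.

*Proof:* 1) Fix $j$ and a set $U$ of $j$ shared nodes. For $u\in U$, let $I_u$ and $I_u'$ indicate that the type of $[u,u]$ lies in $\mathcal B$, against $V_0\setminus\{u\}$ and against $V_0\setminus U$ respectively. The $I_u'$ are independent.

The products $\prod I_u$ and $\prod I_u'$ can differ only if $U$ spans an edge of $E_1\cup E_2$ and every $u\in U$ has fewer than $K$ $G_0$-neighbors outside $U$. By (10), this has probability at most $qm^{-j+o(1)}$. Likewise, $|\mathrm EI_u-\mathrm EI_u'|\le qm^{-1+o(1)}$.

Since $\mathrm EX\le m^{o(1)}$, the $j$th factorial moment of $X$ is $(\mathrm EX)^j+o(1)$. The claim follows from the method of moments when $\mathrm EX$ is bounded, and from Chebyshev's inequality when $\mathrm EX\to\infty$.

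2) The indicator of a couple is independent of the indicators of all couples that share no node with it. Take two couples that share a node, and condition on the edges of that node. By Lemma 10, their joint probability is at most $9\,\mathrm E\beta^2/\tau^2$. By Jensen's inequality, so is the product of their probabilities. There are $O(M^3)$ such pairs, and $M^3/\tau^2=O(m)$. Lemma 14 gives an error of $O(\eta)$. ∎

For the upper bound on $P_{\rm opt}$, take $\mathcal B=\mathcal B_0\cap\{k<K\}$ and $\mathcal A=\{k<K\}\setminus\mathcal B_0$, and define $Y$ against $V_0$. By Lemma 11, the MAP estimator fails unless $X=Y=0$. The variables $X$ and $Y$ are independent. By (5), (8) and Lemma 9,

$$mP_{n_0-1}(\mathcal B)+M^2Q_{n_0}(\mathcal A)\ge(1-o(1))\mu-o(1).$$

Hence $P_{\rm opt}\le e^{-\mu}+o(1)$.

For the lower bound, we use the two-stage estimator. Take $\mathcal B=\{k<K,\,L\le\tau\}$ and $\mathcal A=\{k<K,\,L>\tau\}$. By Lemma 8 and (10), $V_0\setminus R$ has at most $m^{o(1)}$ nodes in expectation, and it spans at most $qm^{o(1)}+o(1)$ edges of $E_1\cup E_2$ in expectation. So w.h.p. it has at most $m^{1/4}$ nodes and spans no edge.

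On this event, a true couple outside $R$ has the same type against $R$ as against all other shared nodes. Thus $X=0$ implies $N_1=0$. Also $N_3=0$ w.h.p., by (9).

Both $X$ and $R$ are determined by the edges inside $V_0$. Given these edges, the second part of Lemma 12 applies to $N_2$, and (8) gives $Q_{|R|}(\mathcal A)\le(1+o(1))Q_{n_0}(\mathcal A)$. Using also (7), we succeed with probability at least

$$\exp\big(-(1+o(1))[mP_{n_0}(L\le\tau)+M^2Q_{n_0}(L>\tau)]\big)-o(1).$$

By Lemma 9, this is $e^{-\mu}-o(1)$. Theorem 3 is proved. ∎

## IV. Conclusion

We have determined the optimal probability of aligning two sparse, partially overlapping random graphs. When the overlap is known, one common edge per node suffices. When it is unknown, each true couple must also be distinguished from all couples of private nodes, and this takes more than $\kappa$ common edges. For fixed $t$ and $s$, the two thresholds coincide exactly when $s>s^*$.

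Our assumptions exclude constant $p$ and the limits $s\to1$ and $t\to1$. The results are information-theoretic: the second stage of our estimator runs in polynomial time, but the first is an exhaustive search.

## Appendix I: Standard Lemmas

*Lemma 13 (Chernoff bound):* Let $Z$ be binomial with mean $a$. Then $e^{-a}(ea/y)^y$ is an upper bound on $\Pr[Z\ge y]$ for $y\ge a$, and on $\Pr[Z\le y]$ for $0<y\le a$.

*Lemma 14 (Poisson approximation [2]):* Let $Z=\sum_iI_i$ be a finite sum of indicators. Suppose that each $I_i$ is independent of the family $\{I_j:j\notin\Gamma_i\}$, where $i\in\Gamma_i$. Then

$$\big|\Pr[Z=0]-e^{-\mathrm EZ}\big|\le\sum_i\sum_{j\in\Gamma_i}\mathrm EI_i\,\mathrm EI_j+\sum_i\sum_{j\in\Gamma_i\setminus\{i\}}\mathrm E[I_iI_j].$$

## Appendix II: Evaluating the Ambiguity

Put $\bar x=2\lambda(1-s)/s\ge2\epsilon\lambda$. Under $P$, given $k\le\lambda$, the count $x$ is binomial with mean $(1+o(1))\bar x$. So for each fixed $c'>0$,

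$$P\big(|x/\bar x-1|>c'\mid k\big)=e^{-\Omega(\lambda)}. \tag{11}$$

For $k\le\lambda$ and $x\le2\bar x$, taking logarithms in (2) gives

$$\log(L/\tau)=k\Lambda+\lambda-\log\tau-h(s)\lambda\,x/\bar x+O(\lambda p). \tag{12}$$

*Proof of Corollary 4:* Here $\Lambda=\log n-\log\lambda+O(1)$, and $K=61$ satisfies (4). Let $w_k=\mathrm E_P[\min\{1,\tau/L\}\mid k]$. By (5),

$$\mu=(1+o(1))\,me^{-\lambda}\sum_{k\le60}w_k\frac{\lambda^k}{k!}+O(n^{-58}).$$

For bounded $k$, (12) becomes

$$\log(L/\tau)=(k-1)\log n+\lambda\big(1-h(s)\,x/\bar x\big)+O(\log\lambda).$$

Recall that $0<h(s)<2$ and $\log n\ge(1-o(1))\lambda$. By (11), $w_0\to1$, and $w_k=e^{-\Omega(\lambda)}$ for $k\ge2$.

Similarly, $w_1=e^{-\Omega(\lambda)}$ if $h(s)<1$, and $w_1\to1$ if $h(s)>1$. Suppose that $h(s)=1$ and $k=1$. The mean of $x$ is $\bar x+o(1)$, so $\log(L/\tau)/\sqrt\lambda$ converges to a centered nondegenerate normal law. Hence $w_1\to\frac12$.

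This gives the second column of the table, and Theorem 3 gives the fourth. ∎

*Proof of Corollary 5:* We have $\kappa\Lambda\asymp\lambda$, and $2\kappa<K$ for the $K$ of Section III-A. By (12),

$$\log(L/\tau)=(k-\kappa)\Lambda-h(s)\lambda(x/\bar x-1)+o(\lambda).$$

Fix $c\in(0,1)$, and choose $c'$ small in (11). Outside the event in (11), we have $L\le\tau$ when $k\le(1-c)\kappa$, and $L\ge\tau e^{\Omega(\lambda)}$ when $(1+c)\kappa\le k<K$. By (5), $mP(k<K)\le m^{o(1)}$, and types with $k\ge K$ contribute $o(1)$ to $\mu$. Therefore

$$mP\big(k\le(1-c)\kappa\big)-o(1)\le\mu\le mP\big(k\le(1+c)\kappa\big)+o(1).$$

In case 1), a small $c$ gives $\mu=(1+o(1))me^{-\lambda}\lambda^j/j!+o(1)$. The first part of Lemma 12, with $\mathcal B=\{k\le j\}$, shows that $G_0$ has minimum degree at least $j+1$ with probability $e^{-\mu}+o(1)$.

In case 2), $\lambda/\kappa\asymp\Lambda\to\infty$, and Stirling's formula gives

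$$\log P\big(k\le(1\pm c)\kappa\big)=-\lambda+(1\pm c+o(1))\,\kappa\log\Lambda.$$

So $\mu\to\infty$ if $a<1$, and $\mu\to0$ if $a>1$. Both claims now follow from Theorem 3. ∎

## Appendix III: Proof of Theorem 6

Let $C_\pi$ be the number of common edges. Since $\Psi_\pi=|E_1|+|E_2|-2C_\pi-\Phi_\pi$, minimizing $\Delta_\pi$ is the same as maximizing

$$S(\pi)=\Lambda C_\pi-b\,\Phi_\pi .$$

We argue along subsequences. If $\lambda-\log m\to-\infty$, then $P_{\rm opt}\to0$ by (3) and Corollary 4, and there is nothing to prove. So assume $\lambda\ge\log m-O(1)$. Then $\Lambda\sim\log n$ and $q\asymp(\log n)/n$.

Put $\omega=(\log n)^{1/5}$, and let $K_1$ be a large constant. The constants $C_1$ and $C_2$ below do not depend on $K_1$.

**Step 1: the shared nodes.** Let $(k_u,x_u)$ be the type of $[u,u]$ against $V_0\setminus\{u\}$, and let $g_u=\Lambda k_u-bx_u$. Call $u$ *low* if $k_u<K_1$, and *high* otherwise. The following hold w.h.p.:

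- Every $x_u$ is at most $C_1\log n$, by Lemma 13.
- There are at most $(\log n)^{K_1}$ low nodes, since their expected number is $O(me^{-\lambda}\lambda^{K_1-1})$.
- No two low nodes are within distance two in the graph that $E_1\cup E_2$ induces on $V_0$. The expected number of such pairs is at most $(\log n)^{O(1)}(q+nq^2)$.
- The conclusion of Lemma 7 holds with $K=61$ for all matchings inside $V_0$.

Let $\mathcal G$ be the event that these properties hold and that $g_u\ge\omega$ for all low $u$. It depends only on the edges inside $V_0$. We claim that $\Pr[\mathcal G]\ge e^{-\mu}-o(1)$.

This is clear if the expected number of low nodes tends to zero. Otherwise $\lambda=\log m+O(\log\log n)$. By (12), $g_u=\log(L/\tau)+O((\log n)^{1/4})$ for low nodes with $x_u\le2\bar x$. Both this error and $\omega$ are $o(\sqrt\lambda)$. So the estimates for $w_k$ in the proof of Corollary 4 also hold for $\Pr[g_u<\omega\mid k_u=k]$, for every $k<K_1$. The expected number of low nodes with $g_u<\omega$ is therefore $(1+o(1))\mu$, and Lemma 12 with $K=K_1$ proves the claim.

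Now condition on the edges inside $V_0$, and assume $\mathcal G$. It suffices to show that $\pi_0$ is w.h.p. the unique maximizer of $S$.

**Step 2: couples inside $V_0$.** Given $\pi$, let $J=\{u\in V_0:[u,u]\notin\pi\}$, and suppose that $J$ has $i$ low and $j$ high nodes. Every shared node in a wrong couple of $\pi$ lies in $J$. Let $\pi'$ consist of the couples of $\pi$ with both nodes shared. We pass from $\pi_0$ to $\pi'$ in three moves.

First, remove the true couples of $J$. Low nodes are pairwise nonadjacent, and each high node has at most one low neighbor. So we lose at least $\sum_{u\in J\text{ low}}k_u+j(K_1-1)/2$ common edges. We remove at most $\sum_{u\in J}x_u$ mismatched edges.

Second, add the at most $2j$ wrong couples of $\pi'$ that contain a high node. By Lemma 7, this creates at most $61j$ common edges.

Third, add the wrong couples of two low nodes. Suppose that a common edge joins such a couple to $[w,w']$. By the distance property, $w$ and $w'$ are distinct high nodes, so $[w,w']$ was added in the second move. As $w$ has at most one low neighbor, at most $2j$ common edges are created.

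The last two moves cannot decrease $\Phi$. Hence, for large $K_1$,

$$S(\pi')-S(\pi_0)\le-\omega i-\tfrac13K_1j\log n. \tag{13}$$

**Step 3: couples with a private node.** Suppose that $\pi$ uses $\sigma_1$ private nodes of $G_1$ and $\sigma_2$ of $G_2$, and let $\sigma=\sigma_1+\sigma_2$. Call an edge indicator *fresh* if its pair contains a private node. The difference $S(\pi)-S(\pi')$ is a sum of independent terms, one for each pair of couples not contained in $\pi'$. Each term involves one or two fresh indicators. The total number of fresh indicators involved is at least

$$\sum_{a=1,2}\left[\sigma_a(n_0-|J|)+\binom{\sigma_a}{2}\right]\ge\sigma(n_0-1)-|J|^2 .$$

Put $z=1/\log n$ and $\theta=1-(\log\log n)/\Lambda$. Then $e^{\theta\Lambda}=z/p$ and $e^{-\theta b}=1-s'$, where

$$s'=s+(1-s+o(1))(\log n)^{-3/4}.$$

Consider the moment generating function of one term at $\theta$. With one fresh indicator, it equals $1-qs'$ or $(1-q)(1-s')+sz$, according to whether the other indicator is 0 or 1. Both values are at most $1-qs'$. With two fresh indicators, it equals

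$$1-2qs'+q^2(2s'-1)+qsz\le1-2q(s'-z).$$

So each fresh indicator contributes a factor of at most $e^{-q(s'-z)}$. Moreover,

$$(n_0-1)q(s'-z)\ge\lambda+\Omega\big((\log n)^{1/4}\big)\ge\log n+\omega,$$

$$q|J|^2\le2qi^2+2qj^2\le i+C_2j\log n.$$

Combining these bounds with (13) and Markov's inequality gives

$$\Pr[S(\pi)\ge S(\pi_0)]\le\big(e^{1-\theta\omega}\big)^i\,\big(n^{C_2-\theta K_1/3}\big)^j\,\big(e^{-\omega}/n\big)^{\sigma}. \tag{14}$$

**Step 4: the union bound.** To specify $\pi$, choose $J$, decide which of the two copies of each node of $J$ are used, choose the private nodes, and pair up the chosen nodes. There are at most

$$(\sigma_1+i+j)!\le3^{\sigma_1+i+j}\,\sigma_1!\,i!\,j!$$

pairings. So the number of matchings with given $(i,j,\sigma_1,\sigma_2)$ is at most

$$\big(12(\log n)^{K_1}\big)^i\,(12n)^j\,(3n)^\sigma .$$

Take $K_1>3(C_2+2)$. The product of this count with (14) is then at most $\delta^{\,i+j+\sigma_1+\sigma_2}$, for some $\delta=o(1)$. Only $\pi_0$ has $i=j=\sigma=0$, and the sum over all other quadruples is at most $(1-\delta)^{-4}-1=o(1)$.

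Thus $\pi_0$ is the unique minimizer of $\Delta_\pi$ with probability at least $e^{-\mu}-o(1)$, which is $P_{\rm opt}-o(1)$ by Theorem 3. ∎
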